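# Privacy-preserving Graph Sketching via Pruned Sign Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether sparse Johnson–Lindenstrauss transforms are differentially private without added noise, a question raised by Blocki, Blum, Datta and Sheffet. For arbitrary real matrices the answer is known to be no. We settle the question for their main application, cut queries, on graphs with unit edge weights. A dense random sign matrix gives no privacy on any graph. After random pruning, it matches the Gaussian transform up to constant factors on every sufficiently well-connected graph. The transforms of Dasgupta–Kumar–Sarlós and Kane–Nelson have essentially the same guarantee when their column sparsity is even, and none when it is odd.

## 1 Introduction

Random projection is a standard way to compress a graph. One multiplies the edge–vertex incidence matrix by a short random matrix, and estimates cuts from the product. When the edges are sensitive, one would like to publish this sketch without exposing any of them.

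Blocki, Blum, Datta and Sheffet [BBDS12] showed that a secret Gaussian projection is differentially private by itself, provided the graph has a large spectral gap. They asked whether other Johnson–Lindenstrauss (JL) transforms, especially sparse ones, share this property. Upadhyay [Upa14] showed that the known sparse transforms fail when the inputs are arbitrary real matrices with large singular values. That result does not decide the question for incidence matrices.

Our starting point is the idea of Huang et al. [HSR+20] that pruning a random matrix can take the place of privacy noise. Two observations connect it to graph sketches. First, two standard sparse JL matrices are exactly the sign patterns of magnitude-pruned Gaussian matrices. Second, an unpruned sign matrix reveals the parity of every degree, so any privacy that these transforms have is owed to pruning.

The comparison between pruning and noise in [HSR+20] is in root-mean-square distance, which does not transfer a privacy guarantee. We work with the output distribution instead, and show that pruning the other edges hides any one edge. The difficulty is that this noise is discrete, is correlated across vertices, and may have only logarithmic variance per vertex.

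There are three contributions. First, we prove that independently pruned sign matrices, including that of Achlioptas, are private at the Gaussian rate. At constant density the spectral gap need only grow logarithmically with the number of vertices.

Second, we show that the parity of the column sparsity decides whether the transforms of [DKS10] and [KN14] are private. To our knowledge, these are the first noiseless privacy guarantees for any of these transforms on general well-connected graphs.

Finally, we give attacks showing that both conditions of our theorem are needed.

**Roadmap.** Section 2 defines the sketches, Section 3 states the main result, and Section 4 presents the attacks. Section 5 discusses earlier work and Section 6 concludes. Appendices A and B collect probability tools and two applications of them. Appendices C and D prove the two main lemmas. Appendix E proves the main theorem, and Appendix F analyzes the attacks.

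## 2 Backgrounds

**Notations.** We write $\mathbf 1_a$ for a standard basis vector and $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$ for a real random variable $Z$. Logarithms are natural.

Graphs have vertex set $[n]$ with $n\ge2$, and may have parallel edges but no loops. An edge $e$, oriented arbitrarily from $a$ to $b$, has vector $x_e=\mathbf 1_a-\mathbf 1_b$. The matrix $E_G$ has rows $x_e^\top$. The Laplacian is $L_G=E_G^\top E_G$, with second smallest eigenvalue $\lambda_2(G)$. For connected $G$, the effective resistances and their maximum are
$$R_G(a,b)=(\mathbf 1_a-\mathbf 1_b)^\top L_G^+(\mathbf 1_a-\mathbf 1_b),\qquad \rho(G)=\max_{a,b}R_G(a,b)\le \frac{2}{\lambda_2(G)}.$$
Throughout, $G+uv$ is $G$ with one more edge between $u\ne v$, and $x=\mathbf 1_u-\mathbf 1_v$.

### 2.1 Differential privacy

**Definition 2.1** ([DKM+06]). We write $Z\approx_{\epsilon,\delta}Z'$ if every set $\mathcal S$ satisfies
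$$\Pr[Z\in \mathcal S]\le e^\epsilon\Pr[Z'\in \mathcal S]+\delta,$$
and the same holds with $Z$ and $Z'$ exchanged. A mechanism $M$ is $(\epsilon,\delta)$-differentially private on a class of graphs if $M(G)\approx_{\epsilon,\delta}M(G+uv)$ whenever both graphs are in the class.

We always assume $0<\epsilon\le1$ and $0<\delta\le1/2$.

### 2.2 Pruned sign transforms

The sketch of $G$ is the $r\times n$ matrix
$$M(G)=\Phi E_G=\sum_e\Phi_e x_e^\top .$$
The columns $\Phi_e\in\mathbb Z^r$ are independent and, as in [BBDS12], secret. We consider three laws for a column, each with a density $0<p\le1/2$.

- **(T1) Pruned signs** [Ach03, LHC06]. The entries are independent. Each equals $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. Achlioptas uses $p=1/3$.
- **(T2) Kane–Nelson**, in their graph construction [KN14]. The column is uniform among vectors in $\{0,\pm1\}^r$ with exactly $s$ nonzero entries. Here $p=s/r$.
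- **(T3) Dasgupta–Kumar–Sarlós** [DKS10]. The column is a sum of $s$ independent uniform *draws* from $\{\pm\mathbf 1_1,\dots,\pm\mathbf 1_r\}$. Here $p=s/r$.

Thresholding a Gaussian matrix by magnitude and taking signs gives (T1). Keeping the $s$ largest magnitudes in each column and taking signs gives (T2).

All three laws are symmetric and have covariance $pI$. Hence edge orientations do not matter. If $\chi$ is the indicator of a vertex set, then $\|M(G)\chi\|_2^2/(pr)$ is an unbiased estimate of its cut.

## 3 Main result

**Theorem 3.1.** There is a universal constant $c>0$ with the following property. Let $\Phi$ be (T1), or (T2) or (T3) with even $s$. Put $t=\log(1/\delta)$ for (T1) and (T2), and $t=\log(s/\delta)$ for (T3). If $G$ is connected and

1. $R_G(u,v)\cdot(\sqrt{rt}+t)\le c\,\epsilon$,
2. $\rho(G)\cdot\log(nr/\delta)\le c\,p$,

then $M(G)\approx_{\epsilon,\delta}M(G+uv)$.

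With $t=\log(1/\delta)$, condition 1 has the same order as the condition for a dense Gaussian matrix [She19, WLMZ23, LSS+25]. Condition 2 is the price of pruning. Since $\rho(G)\le2/\lambda_2(G)$, we obtain a statement in the form of [BBDS12].

**Corollary 3.2.** These sketches are $(\epsilon,\delta)$-differentially private on the class of graphs with $\lambda_2(G)\ge w$, where
$$w=\frac2c\left(\frac{\sqrt{rt}+t}{\epsilon}+\frac{\log(nr/\delta)}{p}\right).$$

Suppose $\delta\le1/n$ and $p=\Omega(\epsilon/\sqrt r)$. Then $w=O(\sqrt r\log(r/\delta)/\epsilon)$, which is at most a constant times the threshold that [BBDS12] use for Gaussians. The Kane–Nelson parameters for distortion $\eta$ are in this range, because they have $r=\Omega(\eta^{-2})$ and $p=\Theta(\eta)$. An edge update then changes $2s$ integer counters instead of $2r$ real numbers.

Neither the graph nor the transform is modified, so the usual accuracy guarantees apply. A graph without a spectral gap can first be overlaid with a public graph that has one, as in [BBDS12].

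**Proof sketch.** The noise created by pruning is the following random vector.

**Definition 3.3** (Pruned sum). The pruned sum of an oriented graph $H$ is $Y=\sum_{e\in H}\xi_ex_e$, where the $\xi_e\in\{0,1\}$ are independent fair bits.

After suitable conditioning, each sketch is an affine function of independent pruned sums. The argument then has two parts.

**Claim 3.4** (Informal version of Lemma C.2). If $\rho(H)\log n$ is small, shifting $Y$ by $x$ is almost the same as reweighting the bits by $1+S$. Here $S$ is centered and subgaussian at scale $\sqrt{R_H(u,v)}$.

**Claim 3.5** (Informal version of Lemma D.2). Shifting the sum of two independent pruned sums by $\pm x$, with a random sign, is almost the same as reweighting by $1-\frac12S'S''$. Here $S'$ and $S''$ are independent.

For Claim 3.4, we route the shift from $u$ to $v$ along the electrical flow and sum by parts on each edge. This leaves a residual shift at each edge. We route it again, in the graph with the edges already used deleted. Round $j$ multiplies our bound on the second moment of the residual by $O(j\rho(H))$, so logarithmically many rounds suffice.

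For Claim 3.5, we factor a second difference into two first differences and give one to each pruned sum. The resulting privacy loss has scale $R$ rather than $\sqrt R$, which yields the Gaussian rate.

## 4 Attacks

This section answers three questions about Theorem 3.1.

1. Are pruning and even sparsity needed?
2. Can condition 1 be weakened?
3. Can condition 2, which has no Gaussian counterpart, be dropped?

### 4.1 Parity

**Proposition 4.1.** Let $\Phi$ be any random integer matrix. Suppose a fixed $y\in\mathbb Z^r$ has odd inner product with every column almost surely. Then $M(G)$ and $M(G+uv)$ have disjoint supports for every $G$.

*Proof.* Modulo 2, the vector $y^\top M(G)=\sum_e\langle y,\Phi_e\rangle x_e^\top$ is the degree sequence of $G$. Adding $uv$ changes the parity of the degree of $u$. ∎

| Transform | Private on well-connected graphs? | Reason |
|---|---|---|
| Dense signs, subsampled randomized Hadamard | No | $y=\mathbf 1_1$ |
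| CountSketch, Kane–Nelson block construction | No | $y$ indicates one block |
| (T2), (T3) with odd $s$ | No | $y=(1,\dots,1)$ |
| (T2), (T3) with even $s$ | Yes | Theorem 3.1 |
| (T1) | Yes | Theorem 3.1 |

### 4.2 Variance test

**Proposition 4.2.** For (T1)–(T3) and every connected $G$ with $\rho(G)\le p$, the total variation distance between $M(G)$ and $M(G+uv)$ is at least $1-80/(rR_G(u,v)^2)$.

So privacy forces $R_G(u,v)=O(1/\sqrt r)$ on every such graph. For fixed $\epsilon$ and $\delta$, condition 1 is therefore optimal up to a constant for (T1) and (T2), and up to $O(\sqrt{\log s})$ for (T3).

### 4.3 Inversion by rounding

**Proposition 4.3.** Fix one of (T1)–(T3), an integer $K\ge1$, and a rational $\rho\ge8p\log(200rK)$. There is a graph with $\rho(G)\le\rho$ and $R_G(u,v)=\rho/K$ for which the following holds. Some algorithm outputs $0$ on $M(G)$ and outputs the column $\Phi_{uv}$ on $M(G+uv)$, each with probability at least $0.98$.

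Take $\rho=\Theta(p\log(200rK))$ and $K$ large. Then condition 1 holds and the Gaussian sketch is private, yet the pruned sketch exposes the edge whenever its column is nonzero. Thus condition 2 is necessary in the worst case, up to logarithmic factors.

## 5 Related work

**Privacy of random projections.** The Gaussian analysis of [BBDS12] was sharpened in [She19, LSS+25]. Wei et al. [WLMZ23] characterized it exactly by the leverage score, which for graphs is an effective resistance. Upadhyay [Upa14] complemented his counterexamples with a new private transform. Lev et al. [LSS+26] obtain a fast mechanism by following a public fast transform with a Gaussian sketch and Gaussian noise. Other works add noise after a public projection [KKMM13, Sta21].

**Pruning and discrete noise.** The view of pruning as privacy noise comes from [HSR+20], although we use none of its theorems. Binomial noise goes back to [DKM+06]. Independent binomial coordinates correspond here to a star with parallel edges. In a general graph the coordinates are dependent.

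**Random orientations.** Up to translation, a pruned sum is the out-degree sequence of a random orientation, and hence a Poisson multinomial vector. The total variation limit theorems of [DKS16, DDKT16] need a spectral gap polynomial in $n$. The enumeration formula of [IIM20] needs average degree above $n^{1/3}$. Neither reaches the logarithmic regime of Lemma C.2.

**Techniques.** Lemma C.1 is an identity in the spirit of Stein's method [Ste86]. Splitting a sum to bound higher differences is standard in local limit theory [RR15]. Spreading a signal over many paths appears in group synchronization [AMM+18]. Lemma B.1 is the sampling argument of Spielman and Srivastava [SS11].

## 6 Conclusions

On well-connected graphs, pruning turns a sign projection with no privacy into one with the privacy of a Gaussian projection. For (T2) and (T3), odd column sparsity is the only obstruction.

Three questions are left open. First, logarithmic factors separate condition 2 from Proposition 4.3, and we do not know whether $\log n$ is needed. Second, the sharp constant in condition 1 is undetermined. Finally, integer matrices other than incidence matrices can have further modular obstructions, and a criterion covering all of them is still missing.

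## Appendix A. Probability tools

**Lemma A.1** (Hypercontractivity [OD14, Theorem 9.21]). If $Z$ is a polynomial of degree at most $j$ in independent uniform signs, then $\|Z\|_k\le(k-1)^{j/2}\|Z\|_2$ for all real $k\ge2$.

**Lemma A.2** (Matrix Chernoff [Tro12]). Let $X_i$ be independent symmetric $d\times d$ matrices with $0\preceq X_i\preceq\rho I$ and $\sum_i\mathbb EX_i\succeq\mu I$. Then
$$\Pr\Big[\lambda_{\min}\Big(\sum_iX_i\Big)<\mu/2\Big]\le d\,e^{-\mu/(8\rho)}.$$

The next facts follow directly from Definition 2.1.

**Lemma A.3** (Folklore).

1. The relation $\approx_{\epsilon,\delta}$ is preserved by applying the same randomized map to both sides.
2. Suppose the conditional laws of $Z$ and $Z'$ given $\Omega$ satisfy $\approx_{\epsilon,\delta}$, except with probability $\beta$ over $\Omega$. Then $Z\approx_{\epsilon,\delta+\beta}Z'$.
3. If $Z_{j-1}\approx_{\epsilon,\delta}Z_j$ for all $j\in[k]$, then $Z_0\approx_{k\epsilon,\,ke^{k\epsilon}\delta}Z_k$.

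## Appendix B. Applications of concentration inequalities

### B.1 Random subgraphs

Call $H$ a *$2q$-sample* of $G$ if it is formed by taking some copies of each edge of $G$ and keeping the copies independently, so that each edge has at least $2q$ kept copies in expectation.

**Lemma B.1.** A $2q$-sample $H$ of a connected graph $G$ satisfies $L_H\succeq qL_G$, except with probability $ne^{-q/(4\rho(G))}$.

*Proof.* Work on the orthogonal complement of the all-ones vector. A kept copy of $e$ contributes $L_G^{-1/2}x_ex_e^\top L_G^{-1/2}$, whose norm is at most $\rho(G)$. The expected sum is at least $2qI$. Apply Lemma A.2. ∎

### B.2 Products of weights

**Lemma B.2.** Let $U_B$ be finitely many independent centered variables with $|U_B|\le1/8$, on a space with probability measure $P$. Suppose that
$$\mathbb Ee^{\lambda U_B}\le e^{\lambda^2\kappa^2h_B}\quad\text{for }|\lambda|\le1/\kappa,\qquad \sum_Bh_B\le N.$$
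Let $\Lambda=\prod_B(1+U_B)$ and $t=\log(1/\delta)$. If $\kappa(\sqrt{Nt}+t)\le\epsilon/100$, then the probability measure $\Lambda P$ satisfies $P\approx_{\epsilon,\delta/2}\Lambda P$.

*Proof.* For $|\lambda|\ge1$ and $|y|\le1/8$, Taylor's theorem gives
$$(1+y)^\lambda\le1+\lambda y+\lambda^2y^2e^{4|\lambda y|}\le\lambda y+\cosh(8\lambda y).$$
The second step uses $\cosh(8z)-1=8\sinh^2(2z)\cosh^2(2z)\ge z^2e^{4|z|}$. By independence,
$$\mathbb E\Lambda^\lambda\le e^{64\lambda^2\kappa^2N}\qquad\text{for }1\le|\lambda|\le1/(8\kappa).$$
Take $\lambda=3t/\epsilon\ge1$. The hypothesis gives $\lambda+1\le6t/\epsilon\le1/(8\kappa)$ and $64(\lambda+1)^2\kappa^2N\le t$. Therefore
$$\mathbb E[\Lambda;\Lambda>e^\epsilon]\le e^{-\lambda\epsilon}\,\mathbb E\Lambda^{\lambda+1}\le\delta^2,\qquad P[\Lambda<e^{-\epsilon}]\le e^{-\lambda\epsilon}\,\mathbb E\Lambda^{-\lambda}\le\delta^2 .$$
Since $\delta^2\le\delta/2$, these give the two inequalities of Definition 2.1. ∎

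## Appendix C. Shifting a pruned sum

Let $Y$ be the pruned sum of $H$, and put $\sigma_e=2\xi_e-1$. Given $g:\mathbb Z^n\to[-1,1]$, define a random vector $\Gamma\in[-1,1]^n$ by
$$\Gamma_a=g(Y+\mathbf 1_a-\mathbf 1_v).$$
Then $\Gamma_v=g(Y)$ and $\langle x,\Gamma\rangle=g(Y+x)-g(Y)$. For an edge $e$ from $a$ to $b$, put
$$z_e=\tfrac12(\mathbf 1_a+\mathbf 1_b)-\mathbf 1_v .$$

### C.1 Summation by parts on one edge

**Lemma C.1.** If $F$ is a function of the bits other than $\xi_e$, then
$$\mathbb E[F\langle x_e,\Gamma\rangle]=2\,\mathbb E\big[F\sigma_e\big(g(Y)+\langle z_e,\Gamma\rangle\big)\big].$$

*Proof.* Fix the other bits and write $Y=Y_0+\xi_ex_e$. Put $h(k)=g(Y_0+\mathbf 1_b-\mathbf 1_v+kx_e)$. Then $\Gamma_b=h(\xi_e)$ and $\Gamma_a=h(\xi_e+1)$. Averaged over $\xi_e$, both $\Gamma_a-\Gamma_b$ and $\sigma_e(\Gamma_a+\Gamma_b)$ equal $\frac12(h(2)-h(0))$. Finally, $\Gamma_a+\Gamma_b=2(\Gamma_v+\langle z_e,\Gamma\rangle)$. ∎

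### C.2 Iterated electrical flows

**Lemma C.2.** There is a universal constant $C_0$ with the following property. Let $H$ be connected, and suppose that
$$R_H(u,v)\le R\le\rho,\qquad\rho(H)\le\rho,\qquad\ell\ge\log(4n),\qquad\rho\ell\le10^{-4}.$$
Then there is a function $S$ of the bits such that:

1. $\mathbb ES=0$, $|S|\le1/2$, and $\|S\|_k\le C_0\sqrt{kR}$ for all $k\ge2$;
2. $\big|\mathbb Eg(Y+x)-\mathbb E[(1+S)g(Y)]\big|\le e^{-\ell}$ for every $g:\mathbb Z^n\to[-1,1]$.

*Proof.* Let $J=\lceil\ell\rceil+1$. Since $\ell>2$, we have $J\le2\ell$. We will repeatedly use
$$8(j+y)\rho\le48\rho\ell\le e^{-4}\qquad\text{for }j\le J\text{ and }0\le y\le4\ell.\tag{1}$$

**Part 1. Flows.** Every edge satisfies $x_ex_e^\top\preceq\rho L_H$. So deleting a set $I$ of at most $J$ edges leaves $L_{H-I}\succeq(1-J\rho)L_H\succeq L_H/2$. In particular, $H-I$ is connected.

For $z\in\mathbb R^n$ with coordinate sum zero, define $f^{I,z}_e=x_e^\top L_{H-I}^+z$ for $e\notin I$. Then
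$$z=\sum_{e\notin I}f_e^{I,z}x_e,\qquad\sum_{e\notin I}(f_e^{I,z})^2=z^\top L_{H-I}^+z\le2z^\top L_H^+z.\tag{2}$$
The vector $z_e$ is the average of $\mathbf 1_a-\mathbf 1_v$ and $\mathbf 1_b-\mathbf 1_v$. By convexity,
$$z_e^\top L_H^+z_e\le\rho,\qquad\|z_e\|_2^2\le2.\tag{3}$$

**Part 2. Expansion.** Let $\pi$ range over sequences of at most $J$ distinct edges, and put $\sigma_\pi=\prod_{e\in\pi}\sigma_e$. Write $\pi e$ for $\pi$ followed by $e$. Define deterministic coefficients and vectors by
$$A_\emptyset=1,\quad z_\emptyset=x,\qquad A_{\pi e}=2A_\pi f_e^{\pi,z_\pi},\quad z_{\pi e}=z_e .$$
For $|\pi|<J$, expand $z_\pi$ by (2) with $I=\pi$. Since $\sigma_\pi$ does not depend on $\xi_e$ for $e\notin\pi$, Lemma C.1 gives
$$A_\pi\mathbb E[\sigma_\pi\langle z_\pi,\Gamma\rangle]=\sum_{e\notin\pi}A_{\pi e}\,\mathbb E\big[\sigma_{\pi e}\big(g(Y)+\langle z_{\pi e},\Gamma\rangle\big)\big].$$
Starting from the empty sequence and iterating $J$ times, we obtain the exact identity
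$$\mathbb Eg(Y+x)-\mathbb Eg(Y)=\mathbb E[Tg(Y)]+\mathbb E\langle W,\Gamma\rangle,\tag{4}$$
where
$$T=\sum_{j=1}^JT_j,\qquad T_j=\sum_{|\pi|=j}A_\pi\sigma_\pi,\qquad W=\sum_{|\pi|=J}A_\pi\sigma_\pi z_\pi .$$
Neither $T$ nor $W$ depends on $g$, and $\mathbb ET=0$.

**Part 3. Second moments.** The first flow has energy $R_H(u,v)\le R$. By (2) and (3), every later flow has energy at most $2\rho$. Hence
$$\sum_{|\pi|=j}A_\pi^2\le4R(8\rho)^{j-1}.$$
Monomials of distinct edge sets are orthonormal, and a set of size $j$ has $j!\le j^{j-1}$ orderings. Cauchy–Schwarz over these orderings gives
$$\mathbb ET_j^2\le4R(8j\rho)^{j-1},\qquad\mathbb E\|W\|_2^2\le8R(8J\rho)^{J-1}\le e^{-4\ell},\tag{5}$$
where the last step uses (1) and $8R\le1$. Since $\|\Gamma\|_2\le\sqrt n$,
$$|\mathbb E\langle W,\Gamma\rangle|\le\sqrt n\,e^{-2\ell}\le e^{-\ell}/4.\tag{6}$$
By (1) and (5) we also have $\|T\|_2\le3\sqrt R\le1$.

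**Part 4. Tails.** Fix $0\le y\le4\ell$. For $T_j$ we use the moment of order $k=2+y/j$. Lemma A.1, (5) and (1) give
$$\|T_j\|_k\le2\sqrt{R(1+y/j)}\,\big(8(j+y)\rho\big)^{(j-1)/2}\le2\sqrt{R(1+y)}\,e^{-2(j-1)}.$$
By Markov's inequality, $|T_j|$ exceeds $e^j$ times this bound with probability at most $e^{-jk}=e^{-2j-y}$. Since $2\sum_{j\ge1}e^{2-j}<9$ and $\sum_{j\ge1}e^{-2j}<1$, a union bound gives
$$\Pr\big[|T|>9\sqrt{R(1+y)}\big]\le e^{-y}.\tag{7}$$

**Part 5. Truncation.** Let $\tilde T=T$ when $|T|\le9\sqrt{R(1+4\ell)}$, and $\tilde T=0$ otherwise. Set $S=\tilde T-\mathbb E\tilde T$.

We have $|\tilde T|\le9\sqrt{5\rho\ell}\le1/4$, so $|S|\le1/2$. The variable $\tilde T$ satisfies (7) for every $y\ge0$. Integrating this tail gives $\|S\|_k\le2\|\tilde T\|_k\le C_0\sqrt{kR}$. This proves property 1.

By Cauchy–Schwarz and (7) at $y=4\ell$,
$$\mathbb E|T-\tilde T|\le\|T\|_2\,e^{-2\ell}\le e^{-\ell}/4.$$
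As $\mathbb ET=0$, it follows that $\mathbb E|T-S|\le e^{-\ell}/2$. Combining this with (4) and (6) proves property 2. ∎

## Appendix D. Shifts with random signs

**Definition D.1** (Block shift). Let $\mathcal B$ be a family of disjoint nonempty subsets of $[N]$, and let $\theta>0$ satisfy $\theta|B|\le1$ for all $B\in\mathcal B$. A *block shift of rate $\theta$* is a random $D\in\{0,\pm1\}^N$ that vanishes outside the blocks and is independent across blocks. For each $i\in B$, its restriction to $B$ equals $\mathbf 1_i$ or $-\mathbf 1_i$ with probability $\theta/2$ each. With the remaining probability the restriction is zero.

**Lemma D.2.** There is a universal constant $c_1>0$ with the following property. Let $G$ be connected and $q>0$. For $i\in[N]$, let $H_i'$ and $H_i''$ be graphs whose Laplacians are $\succeq qL_G$. Let $V_i=Y_i'+Y_i''$ be the sum of their pruned sums, and let $D$ be a block shift of rate $\theta$. Assume that $D$ and all $2N$ pruned sums are independent. If $t=\log(1/\delta)$ and
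$$\frac\theta q\,R_G(u,v)\,(\sqrt{Nt}+t)\le c_1\epsilon,\qquad\rho(G)\log\frac{4nN}\delta\le10^{-4}q,$$
then $(V_i)_{i\in[N]}\approx_{\epsilon,\delta}(V_i+D_ix)_{i\in[N]}$.

*Proof.* Put $R=R_G(u,v)/q$, $\rho=\rho(G)/q$ and $\ell=\log(4nN/\delta)$. Lemma C.2 applies to all $2N$ graphs with these parameters. Let $S_i'$ be the function it gives for $Y_i'$ and the shift $x$. Exchanging $u$ and $v$, let $S_i''$ be the function for $Y_i''$ and the shift $-x$.

**Part 1. One index.** Drop the subscript $i$. Let $P'$ and $P''$ be the laws of $Y'$ and $Y''$, and let $\tau$ translate a measure by $x$. Define signed measures
$$\mu'(y)=\mathbb E[S';Y'=y],\qquad\mu''(y)=\mathbb E[S'';Y''=y].$$
Lemma C.2 says that
$$\|(\tau-1)P'-\mu'\|_1\le e^{-\ell},\qquad\|(\tau^{-1}-1)P''-\mu''\|_1\le e^{-\ell}.$$
Translation commutes with convolution, so
$$(\tau+\tau^{-1}-2)(P'*P'')=-\big((\tau-1)P'\big)*\big((\tau^{-1}-1)P''\big).$$
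Using $\|(\tau^{-1}-1)P''\|_1\le2$ and $\|\mu'\|_1\le1/2$, we get
$$\big\|(\tau+\tau^{-1}-2)(P'*P'')+\mu'*\mu''\big\|_1\le3e^{-\ell}.\tag{8}$$
By independence, $(\mu'*\mu'')(y)=\mathbb E[S'S'';V=y]$.

**Part 2. Blocks.** Let $P_B$ be the law of $V_B=(V_i)_{i\in B}$, and let $\tau_i$ translate component $i$ by $x$. The law of the shifted block is exactly
$$P_B+\frac\theta2\sum_{i\in B}(\tau_i+\tau_i^{-1}-2)P_B.$$
Define
$$U_B=-\frac\theta2\sum_{i\in B}S_i'S_i''.$$
Then $\mathbb EU_B=0$ and $|U_B|\le1/8$, so $y\mapsto\mathbb E[1+U_B;V_B=y]$ is a probability measure. By (8), its total variation distance from the law of the shifted block is at most $\frac34\theta|B|e^{-\ell}\le e^{-\ell}$.

Let $\Lambda=\prod_B(1+U_B)$, and let $Q$ be the law of $(V_i)_i$ when the bits are reweighted by $\Lambda$. The blocks are independent. So $Q$ is within total variation distance $Ne^{-\ell}\le\delta/8$ of the law of $(V_i+D_ix)_i$.

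**Part 3. Privacy loss.** The variable $Z_i=-\frac\theta2S_i'S_i''$ is centered and satisfies $\|Z_i\|_k\le\frac12C_0^2\theta Rk$. Put $\kappa=eC_0^2\theta R$. Using $k!\ge(k/e)^k$, for $|\lambda|\le1/\kappa$ we have
$$\mathbb Ee^{\lambda Z_i}\le1+\sum_{k\ge2}(|\lambda|\kappa/2)^k\le e^{\lambda^2\kappa^2}.$$
Thus Lemma B.2 applies with $h_B=|B|$, if we take $c_1=1/(100eC_0^2)$. With Lemma A.3(1) it gives $(V_i)_i\approx_{\epsilon,\delta/2}Q$. Replacing $Q$ by the law of $(V_i+D_ix)_i$ adds at most $e^\epsilon\delta/8\le\delta/2$. ∎

## Appendix E. Proof of Theorem 3.1

**Common reduction.** Let $\Delta\in\mathbb Z^r$ be a random vector independent of $M(G)$. For each transform we construct side information $\Omega$ with two properties.

- $\Omega$ determines a matrix $M_0$, vectors $\gamma_1,\dots,\gamma_N\in\mathbb Z^r$ with $N\le r$, and graphs $H_i',H_i''$. Each of these graphs is distributed as a $2q$-sample of $G$, with $q\ge p/8$.
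- Given $\Omega$, we have
$$M(G)=M_0+\sum_i\gamma_iV_i^\top,\qquad\Delta=\sum_iD_i\gamma_i,$$
where $V$ and $D$ have the joint law described in Lemma D.2.

Then $M(G)$ and $M(G)+\Delta x^\top$ are the same affine function of $(V_i)_i$ and of $(V_i+D_ix)_i$, respectively.

Fix $0<\epsilon_0\le1$ and $\delta/(2r)\le\delta_0\le\delta$. By Lemma B.1 and a union bound, all $2N$ Laplacians are $\succeq qL_G$, except with probability $2rn\,e^{-p/(32\rho(G))}$. For small $c$, condition 2 makes this at most $\delta_0/2$. It also implies the second hypothesis of Lemma D.2 with parameter $\delta_0/2$. Lemmas D.2 and A.3 now give
$$\frac\theta qR_G(u,v)\Big(\sqrt{r\log\tfrac2{\delta_0}}+\log\tfrac2{\delta_0}\Big)\le c_1\epsilon_0\quad\Longrightarrow\quad M(G)\approx_{\epsilon_0,\delta_0}M(G)+\Delta x^\top.\tag{9}$$

**Part 1. Pruned signs.** Declare each entry $(i,e)$ active independently with probability $2p\le1$. Set an active entry to $\xi'+\xi''-1$ for fresh fair bits $\xi',\xi''$, and set the other entries to zero. This generates (T1).

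Let $\Omega$ be the set of active entries, and let $H_i'=H_i''$ consist of the edges active in row $i$. Row $i$ of the sketch is then $V_i-\sum_{e\in H_i'}x_e$. So we take $N=r$, $\gamma_i=\mathbf 1_i$ and $q=p$.

The new column $\Delta=\Phi_{uv}$ is a block shift with singleton blocks and rate $\theta=p$. Thus $\theta/q=1$. Condition 1 and (9), with $(\epsilon_0,\delta_0)=(\epsilon,\delta)$, prove the theorem for (T1).

**Part 2. Kane–Nelson.** Let $\Pi$ be a uniform signed permutation of $\mathbb R^r$, independent of the columns of the edges of $G$. For $i\le N=\lfloor r/2\rfloor$, put
$$\alpha_i=\Pi\mathbf 1_{2i-1},\qquad\beta_i=\Pi\mathbf 1_{2i},\qquad\gamma_i=\alpha_i-\beta_i.$$
Since $s$ is even, we can fix $s/2$ disjoint blocks of size $\lfloor r/s\rfloor$ in $[N]$. Let $D$ be an independent block shift of rate $\theta=1/\lfloor r/s\rfloor\le2p$. It has exactly one nonzero entry in each block. So $\Delta=\sum_iD_i\gamma_i$ has exactly $s$ nonzero entries, all equal to $\pm1$. Its law is invariant under signed permutations, and is therefore the law of $\Phi_{uv}$.

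Call $(i,e)$ active if the restriction of $\Phi_e$ to the support of $\gamma_i$ equals $\alpha_i$ or $\beta_i$. For each fixed $i$ and $\Pi$, these events are independent over $e$ and have probability
$$\frac{s(r-s)}{r(r-1)}\ge\frac p2.$$
For each active pair, put $e$ in either $H_i'$ or $H_i''$ by an independent fair coin. Each graph is then a $2q$-sample with $q=p/8$.

Let $\Omega$ record $\Pi$, these graphs, and the entries of the columns $\Phi_e$, $e\in G$, outside the active restrictions. Every choice between $\alpha_i$ and $\beta_i$ at the active pairs gives valid columns, and all choices are equally likely. So given $\Omega$, the active restrictions equal $\beta_i+\xi\gamma_i$ with independent fair bits $\xi$. This is the required form, with $\theta/q\le16$. Condition 1 and (9), with $(\epsilon_0,\delta_0)=(\epsilon,\delta)$, prove the theorem for (T2).

**Part 3. Dasgupta–Kumar–Sarlós.** We first hide two draws of the new column. List the $2r$ signed basis vectors in uniformly random order as $\alpha_1,\beta_1,\dots,\alpha_r,\beta_r$. Put $N=r$ and $\gamma_i=\alpha_i-\beta_i$. Let $D$ be an independent block shift with the single block $[r]$ and rate $\theta=(1-\frac1{2r})/r$.

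Then $\Delta=\sum_iD_i\gamma_i$ is zero with probability $1/(2r)$. Otherwise it is the difference of a uniform ordered pair of distinct signed basis vectors. This is the law of the difference of two independent draws, and by symmetry the law of their sum.

Let $\Omega$ record the list and, for each draw of each edge of $G$, the pair $\{\alpha_i,\beta_i\}$ that contains it. Given $\Omega$, the draws equal $\beta_i+\xi\gamma_i$ with independent fair bits $\xi$. Give $H_i'$ one copy of $e$ for each of its first $s/2$ draws that lies in pair $i$. Define $H_i''$ in the same way from the last $s/2$ draws. These are $2q$-samples with $q=p/4$, so $\theta/q\le4/s$.

Take $\epsilon_0=2\epsilon/s$ and $\delta_0=\delta/(2s)$. Since $\log(2/\delta_0)\le2\log(s/\delta)$, condition 1 implies the hypothesis of (9). Let $\Delta_1,\dots,\Delta_{s/2}$ be independent copies of $\Delta$, and put
$$Z_j=M(G)+(\Delta_1+\dots+\Delta_j)x^\top.$$
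By (9) and Lemma A.3(1), $Z_{j-1}\approx_{\epsilon_0,\delta_0}Z_j$ for every $j$. The matrix $Z_{s/2}$ has the law of $M(G+uv)$. Lemma A.3(3) gives the parameters $\epsilon$ and $(s/2)e^\epsilon\delta_0\le\delta$, which proves the theorem for (T3). ∎

## Appendix F. Analysis of the attacks

### F.1 Proof of Proposition 4.2

For a fixed vector $y$ indexed by the edges,
$$\|\Phi y\|_2^2=\sum_ey_e^2\|\Phi_e\|_2^2+2\sum_{e<f}y_ey_f\langle\Phi_e,\Phi_f\rangle.$$
The mean is $rp\|y\|_2^2$. The terms are uncorrelated, because the columns are independent and symmetric. We have $\mathbb E\langle\Phi_e,\Phi_f\rangle^2=rp^2$. The variance of $\|\Phi_e\|_2^2$ is $rp(1-p)$, $0$ and $2s(s-1)/r$ for the three transforms, so it is always at most $rp$. Hence
$$\operatorname{Var}\|\Phi y\|_2^2\le rp\sum_ey_e^4+2rp^2\|y\|_2^4.$$

Let $R=R_G(u,v)$ and $\phi=L_G^+x$. The statistic $\|M\phi\|_2^2$ equals $\|\Phi y\|_2^2$, with $y=E_G\phi$ or $y=E_{G+uv}\phi$. In these two cases $\|y\|_2^2$ equals $R$ and $R+R^2\le2R$, respectively. In both, Cauchy–Schwarz gives $y_e^2\le\rho(G)R\le pR$.

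So the two means differ by $rpR^2$, and both variances are at most $10rp^2R^2$. By Chebyshev's inequality, the test with threshold at the midpoint errs with probability at most $40/(rR^2)$ in each case. ∎

### F.2 Proof of Proposition 4.3

Join $u$ to $v$ by $K$ internally disjoint paths. Each path has $k$ links, and each link consists of $h$ parallel edges oriented towards $v$, where $k/h=\rho$. Then $R_G(u,v)=\rho/K$. Any two vertices are joined by a path of at most $k$ links, so $\rho(G)\le\rho$.

Fix a row of the sketch and one of the paths. Let $F_j\in\mathbb Z$ be the sum of that row of $\Phi$ over link $j$, and let $\bar F=\frac1k\sum_jF_j$. The entries of the sketch at the inner vertices are $F_{j+1}-F_j$, and they determine $F_1-\bar F$. If $|\bar F|<1/2$, rounding this number to the nearest integer recovers $F_1$.

The variable $k\bar F$ is a sum of $kh$ i.i.d. centered variables of variance $p$. As $h\to\infty$ with $k/h=\rho$, the central limit theorem gives $\bar F\to\mathcal N(0,p/\rho)$ in distribution. So the limiting probability that $|\bar F|\ge1/2$ is at most
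$$2e^{-\rho/(8p)}\le\frac1{100rK}.$$
For large $h$, a union bound shows that all $rK$ values of $F_1$ are recovered with probability at least $0.98$. In each row, subtract the $K$ recovered values from the entry at $u$. What remains is $0$ under $G$ and $\Phi_{uv}$ under $G+uv$. ∎
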